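# Accelerated Greedy Direction Method of Multipliers for MAP Inference over Large Output Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

When the factors of a graphical model have very large domains, the LP relaxation of MAP inference is often solved by greedy methods, which request one best state per factor in each iteration. The Greedy Direction Method of Multipliers (GDMM) of Huang et al. has a linear rate in this model. Its iteration bound, however, is proportional to a product of condition numbers, the number of factors, and an inverse squared pyramidal width.

We give a deterministic greedy message-passing method that reaches the same primal-dual gap $\epsilon$ in $O(\sqrt{k\kappa\log(2+\kappa/k)}\,\log(1/\epsilon))$ iterations. Here $k$ is the number of labels touched at one factor, and $\kappa$ is a growth condition number that involves no pyramidal width. On every pairwise model, this replaces the coefficient of $\log(1/\epsilon)$ in the GDMM bound by at most its square root, up to a logarithmic factor. There is no burn-in phase and no uniqueness or complementarity assumption. A variant needs $O((\kappa+\log k)\log(1/\epsilon))$ iterations. We also show that neither exponent in $\sqrt{k\kappa}$ can be lowered on its own.

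## 1 Introduction

MAP inference asks for the highest-scoring joint labeling of a factor graph, and its LP relaxation is a standard tool in structured prediction. The relaxation has one variable for each state of each factor. With many labels or high-order factors, even one pass over these variables is expensive.

Greedy methods avoid such passes. In each iteration every factor makes one *greedy call*, which returns its best state under the current messages and can be served by a pre-built data structure. Huang et al. [1] introduced GDMM for this setting. Their Theorem 1 states that, for a dual step size $\eta\le\rho/(4(1+|\mathcal F|Q/m_{\mathcal M}))$, the primal-dual gap falls below $\epsilon$ after

$$I_{\rm GDMM}\log\frac1\epsilon\ \text{ iterations},\qquad I_{\rm GDMM}=\max\Big\{2\Big(1+\frac{|\mathcal F|Q}{m_{\mathcal M}}\Big),\ \frac\tau\eta\Big\}. \tag{1}$$

Here $\mathcal F$ is the set of factors, $\rho$ is the penalty parameter, and $Q=\rho\|M\|^2$ for the constraint matrix $M$. The constant $\tau$ comes from a dual error bound, and $m_{\mathcal M}$ is a primal growth constant times a squared pyramidal width.

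Methods that read all states in every iteration can be accelerated, so that they pay only square roots of condition numbers. We ask whether this is possible with one greedy call per factor and purely local updates.

Our contribution has two parts. First, we give such a method, Accelerated GDMM (AGDMM). Its bound (Theorem 1) is $O(\sqrt{I_{\rm GDMM}\log I_{\rm GDMM}}\,\log(1/\epsilon))$ on every pairwise model, and has no explicit dependence on $|\mathcal F|$ or the pyramidal width (Corollary 1). Second, we show that a bound of the form $k^a\kappa^b$ for local greedy methods requires $b\ge1/2$ and $a+b\ge1$ (Theorem 2). AGDMM meets both with equality.

## 2 Related Work

Gidel et al. [2] observed that the dual error bound used in [1] does not hold for all multipliers. They stated a linear rate for an away-step version of the method. That rate is again unaccelerated and depends on the pyramidal width [5]. Garber et al. [3] raised an objection to the proof in [2] and obtained an $O(1/T)$ rate with a weak proximal oracle. Kolmogorov and Pock [4] reach error $O(1/n^2)$ with $O(n\log n)$ oracle calls. Our proofs use none of these analyses. We need error bounds only on a level set, and we prove that the iterates stay in it.

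Accelerated dual decomposition [6] and restarted primal-dual methods [7] process every state in each iteration. Accelerated Frank-Wolfe methods [8, 9] treat smooth problems without coupling constraints, and their oracle counts improve after a burn-in phase. For such problems, Garber and Hazan [10] measured distances in $\ell_1$, and Garber and Meshi [11] replaced the dimension by the sparsity of the solution. Our choice of norm follows these ideas. Dong et al. [12] minimize decomposable functions with a total number of calls that needs no condition number. Their method is sequential and centralized, and it solves global barrier problems between calls, so it is not comparable with a message-passing bound.

Several ingredients of AGDMM come from elsewhere. The log-determinant potential is that of the Online Newton Step [13], which was applied to inverse linear optimization in [14]. The closest technical relatives are [15, 16]. The first obtains $O(\sqrt d)$ regret in a $d$-dimensional cutting-plane game with one hidden vector. The second uses a variable metric whose rank-one terms are deleted after enough motion. Deleting constraints goes back to Wolfe [17] and Vaidya [18]. We also use optimistic mirror steps [19, 20] and restarts [7].

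The new part is Lemma 3. It controls the greedy calls of a factor while its neighbors drive it arbitrarily, and it recovers a primal solution. It also adapts to the unknown amount of mass that the factor must move, which is what removes $|\mathcal F|$.

## 3 Algorithm

We fix notation in Sec. 3.1, describe the method in Sec. 3.2, and bound its cost per iteration in Sec. 3.3.

### 3.1 Augmented Lagrangian for MAP Inference

Let $(\mathcal V,\mathcal F,\mathcal E)$ be a factor graph without isolated nodes. A *block* $b$ is a variable or a factor, and $g_b=|\partial(b)|$ is its degree. Variable $i$ has state set $\mathcal X_i$, and factor $f$ has state set $\prod_{i\in\partial(f)}\mathcal X_i$. Each block carries finite scores $\theta_b$ and a distribution $z_b$ over its states. With $\mathcal M$ the product of these simplices, the relaxation is

$$\max_{z\in\mathcal M}\ \theta^Tz\quad\text{s.t.}\quad Mz=0. \tag{2}$$

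Row $(i,f,a)$ of $Mz$ is the probability of $x_i=a$ under $z_f$, minus $z_i(a)$. Each row thus involves exactly two blocks. Let $M_b$ be the submatrix formed by the columns of block $b$ and the rows involving $b$, and let $\mu_b$ be the restriction of a multiplier $\mu$ to those rows. The column $m_y$ of $M_b$ for state $y$ has $\|m_y\|^2=g_b$. Unmarked norms are Euclidean. Put

$$\mathcal L_0(z,\mu)=-\theta^Tz+\langle\mu,Mz\rangle,\qquad \mathcal L(z,\mu)=\mathcal L_0(z,\mu)+\tfrac\rho2\|Mz\|^2 .$$

Let $d_0(\mu)$ and $d(\mu)$ be their minima over $\mathcal M$, and let $Z(\mu)$ be the set of minimizers of $\mathcal L(\cdot,\mu)$. With $d^*=\max d$, the gaps of [1] are

$$\Delta_p(z,\mu)=\mathcal L(z,\mu)-d(\mu),\qquad \Delta_d(\mu)=d^*-d(\mu).$$

We use the following standard facts (see [21] and [1, Lemma 3]). For any $\bar z\in Z(\mu)$,

$$d(\mu)=\max_{\mu'}\Big\{d_0(\mu')-\frac{\|\mu-\mu'\|^2}{2\rho}\Big\},\quad \nabla d(\mu)=M\bar z,\quad \Delta_p(z,\mu)\ge\frac\rho2\|M(z-\bar z)\|^2. \tag{3}$$

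The functions $d$ and $d_0$ have the same maximum and the same set $U^*$ of maximizers. The value of (2) is $-d^*$, and for $\mu\in U^*$ the set $Z(\mu)$ is the solution set $Z^*$ of (2).

A **greedy call** ${\rm Greedy}_b(\nu)$ returns a state $y$ maximizing $\theta_b(y)-\langle m_y,\nu\rangle$, together with $\theta_b(y)$. This is the selection step (7)–(8) of [1], followed by a comparison with the active states.

A label is *touched* if it occurs in the starting labeling or in a state returned by some call. Throughout, $k$ is an upper bound on the total number of touched labels of the variables of any one factor. The value $k=\max_f\sum_{i\in\partial(f)}|\mathcal X_i|$ is always valid.

### 3.2 Accelerated Greedy Direction Method of Multipliers

AGDMM runs in stages of $T$ iterations, with parameters $\lambda>0$ and $\Lambda\ge1$ (Algorithm 1). A stage maps $(z^\circ,\mu^\circ)$ to $(z^+,\mu^+)$. The states in $\mathcal A_b={\rm supp}(z^\circ_b)$, of which there are at most $k$, are handled by ordinary primal-dual steps. States found by greedy calls enter a local quadratic.

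Block $b$ holds $\xi_b=(\nu_b,s_b)$, consisting of a private copy $\nu_b$ of $\mu_b$ and a scalar threshold. The reduced score of state $y$ is

$$\ell_y(\xi_b)=\theta_b(y)-\langle m_y,\nu_b\rangle-\sqrt{g_b}\,s_b .$$

The primal variable is $u=(q,w)$. Here $w_b\ge0$ is a weight vector on $\mathcal A_b$. The vector $q=(q_b)$ has the shape of $(\nu_b)$ and lies in the subspace $\mathcal Q$ where the two entries belonging to each row sum to zero. Define

$$\Psi_b(\xi_b,u)=\sqrt{g_b}\,s_b+\langle q_b,\nu_b\rangle+\sum_{y\in\mathcal A_b}w_b(y)\,\ell_y(\xi_b),\qquad \Psi=\sum_b\Psi_b .$$

**Updating the primal variables.** Let $w_b^\circ$ be $z_b^\circ$ restricted to $\mathcal A_b$, and let $q^\circ$ be the projection of $(M_bz^\circ_b)_b$ onto $\mathcal Q$. Let $\psi_b$ be one of

$$\text{(i)}\ \ \tfrac k2\|w_b-w_b^\circ\|_2^2,\qquad \text{(ii)}\ \ 4\log(3k)\,\|w_b-w_b^\circ\|_p^2\ \text{ with } p=1+\tfrac1{\log(3k)}.$$

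Both are 1-strongly convex in $\ell_1$. For (ii), this holds because $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in $\ell_p$ [23] and $\|\cdot\|_1^2\le8\|\cdot\|_p^2$ on $\mathbb R^k$. Let $B_R$ be the Bregman divergence of

$$R(u)=\frac1\lambda\|q-q^\circ\|^2+\sum_b\frac{4g_b}\lambda\psi_b(w_b),$$

and set ${\rm Step}(\hat u,\xi)=\arg\max_u\{\Psi(\xi,u)-B_R(u,\hat u)\}$.

This step is local. On the rows of edge $(i,f)$ it sets $q_f=-q_i=\hat q_f+\frac\lambda4(\nu_f-\nu_i)$. With choice (i) it sets $w_b(y)=\max\{0,\hat w_b(y)+\lambda\ell_y(\xi_b)/(4kg_b)\}$.

**Updating the dual variables.** The vector $\xi_b$ is always the minimizer of a quadratic $F_b$. Let $c=c_b=\lambda/(8g_b)$. Some summands of $F_b$ are *live terms*

$$\gamma\,\ell_y+\tfrac c2\ell_y^2\quad(\gamma>0),\qquad\text{with weight }\ \alpha=\gamma+c\,\ell_y(\xi_b).$$

For an affine function $h$, the operation ${\rm Add}(h)$ follows the minimizer of $F_b+\vartheta h$ as $\vartheta$ goes from 0 to 1, and then sets $F_b\leftarrow F_b+h$. Whenever the weight of a live term reaches zero on the way, the term is *deleted*: it is permanently replaced by its minimum value $-\gamma^2/(2c)$. A deletion changes neither the minimizer nor the minimum. The path is therefore continuous and piecewise linear, and live weights stay positive.

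**Inserting a greedy state.** Suppose $e=\ell_y(\xi_b)>0$. The operation ${\rm Insert}(y,\gamma)$ first adds $\frac c2(\ell_y-e)^2$ to $F_b$, which again changes neither minimizer nor minimum. It then runs ${\rm Add}\big((\gamma+ce)\ell_y-\frac c2e^2\big)$. The two additions sum to $\gamma\ell_y+\frac c2\ell_y^2$, which becomes a live term.

Since $\nabla^2F_b\succeq\lambda I$ and $c\|\nabla\ell_y\|^2=\lambda/4$, the new weight is at least $\frac34(\gamma+ce)>0$. The same state may be inserted several times.

**Ending a stage.** For each row, $\mu^+$ is the mean of its two copies, averaged over the $T$ iterations.

In block $b$, take $\sum_tw_b^t$ and add the final weight of every live term to the coordinate of its state. Call the result $\zeta_b$, and let $W_b=\|\zeta_b\|_1$. If $W_b>T$, let $\tilde z_b=\zeta_b/W_b$. Otherwise add mass $T-W_b$ to the state $y_b^\circ={\rm Greedy}_b(\mu_b^\circ)$ and divide by $T$ to obtain $\tilde z_b$.

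Finally, Carathéodory reduction gives a distribution $z_b^+$ supported on linearly independent columns, with $M_bz_b^+=M_b\tilde z_b$ and $\theta_b^Tz_b^+\ge\theta_b^T\tilde z_b$. It has at most $k$ nonzero entries.

**Algorithm 1** AGDMM

Start from any labeling $z^0$ and from $\mu^0=0$. For $n=0,1,\dots$, run the following stage with $(z^\circ,\mu^\circ)=(z^n,\mu^n)$.

- *Initialize.* Set $\hat u^0=(q^\circ,w^\circ)$. In each block, compute $y_b^\circ$ and choose $\hat\xi_b^0=(\mu_b^\circ,s_b^\circ)$ with $\ell_{y_b^\circ}(\hat\xi_b^0)=0$. Set $F_b=\frac\lambda2\|\cdot-\hat\xi_b^0\|^2$ and $S_b=0$.
- *For $t=1,\dots,T$:*
  1. $u^t={\rm Step}(\hat u^{t-1},\hat\xi^{t-1})$.
  2. In each block, run ${\rm Add}(\Psi_b(\cdot,u^t))$ and set $\xi_b^t=\arg\min F_b$.
  3. $\hat u^t={\rm Step}(\hat u^{t-1},\xi^t)$.
  4. In each block, let $y={\rm Greedy}_b(\nu_b^t)$ and $e_b^t=\max\{0,\ell_y(\xi_b^t)\}$.
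  5. If $e_b^t>0$, add $e_b^t$ to $S_b$ and run ${\rm Insert}(y,\gamma)$ with $\gamma=2^{\lfloor\log_2(c_bS_b/(8\Lambda))\rfloor}$.
  6. Set $\hat\xi_b^t=\arg\min F_b$.
- *Output* $(z^{n+1},\mu^{n+1})=(z^+,\mu^+)$.

### 3.3 Cost per Iteration

**Proposition 1.** *A stage makes $T+1$ greedy calls per block. With choice (i), the remaining work per iteration, amortized and counted in arithmetic operations, is $O(k^2)$ for a pairwise factor and $O(k^2+kg_b)$ for a variable. For a factor of any order it is $O(k^2+g_b\min\{T,k^{g_b}\})$.*

For pairwise factors the cost is thus quadratic in the number of labels in use, as is the selection step of GDMM. In both methods, it is sublinear in the size of the factor table only when few labels are in use.

## 4 Convergence Analysis

Let $\Gamma=\sum_b(\max_y\theta_b(y)-\theta_b^Tz_b^0)$. We assume $\Gamma>0$, since otherwise $z^0$ is optimal. Define

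$$U=\{\mu:\Delta_d(\mu)\le\Gamma\},\qquad \|v\|_\diamond^2=\sum_bg_b\|v_b\|_1^2 .$$

Let $\tau,\sigma>0$ be any constants satisfying

$${\rm dist}(\mu,U^*)^2\le4\tau\,\Delta_d(\mu)\qquad\text{for }\mu\in U, \tag{G1}$$

$$\sigma\,{\rm dist}_\diamond(z,Z(\mu))^2\le\Delta_p(z,\mu)\qquad\text{for }(z,\mu)\in(\mathcal M\times U^*)\cup(Z^*\times U). \tag{G2}$$

Put $\kappa=\tau/\sigma$. Such constants exist for every model, and necessarily $\tau\ge\rho/2$ and $\kappa\ge1/8$ (Lemma 1).

**Theorem 1** (Convergence of Algorithm 1). *Suppose that*

$$\Lambda\ge k\log(1+T/k),\qquad T\ge162\sqrt{\Lambda\kappa},\qquad\lambda=T/(64\tau),$$

*and that $\Lambda\ge k$ for choice (i), or $\Lambda\ge8\log(3k)$ for choice (ii). Then for all $n\ge0$,*

$$\Delta_p(z^{n+1},\mu^n)+\Delta_d(\mu^n)\le3\Gamma2^{-n},\qquad {\rm dist}_\diamond(z^n,Z^*)^2\le\Gamma2^{-n}/\sigma .$$

*In particular, a gap of $\epsilon\le\Gamma/2$ is reached after*

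$$O\Big(\sqrt{k\kappa\log(2+\kappa/k)}\,\log\frac\Gamma\epsilon\Big)\quad\text{iterations with (i) and }\Lambda=k\log(3+T/k),$$

$$O\Big((\kappa+\log k)\log\frac\Gamma\epsilon\Big)\quad\text{iterations with (ii) and }\Lambda=T .$$

The gap in Theorem 1 is exactly the one bounded in [1]. To compare the rates, recall that the constants in (1) are defined by

$$\Delta_d(\mu)\le\tau\|\nabla d(\mu)\|^2,\qquad\Delta_p(z,\mu)\le g_{FW}^2/(2m_{\mathcal M}) \tag{4}$$

(Lemma 4 and eq. (29) of [1]). Here $|g_{FW}|=\sum_b\delta_b$, where $\delta_b$ is the largest partial derivative of $\mathcal L(\cdot,\mu)$ on the support of $z_b$ minus the smallest one in block $b$.

**Corollary 1** (Comparison with GDMM).

*(a) Consider a pairwise model with $k=\max_f\sum_{i\in\partial(f)}|\mathcal X_i|$, and suppose (4) holds for $z\in\mathcal M$ and $\mu\in U$. Then (G1) and (G2) hold with the same $\tau$ and with $\sigma=m_{\mathcal M}/(32|\mathcal F|)$. Moreover $k\kappa\le8I_{\rm GDMM}$, so AGDMM needs $O(\sqrt{I_{\rm GDMM}\log I_{\rm GDMM}}\,\log(\Gamma/\epsilon))$ iterations.*

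*(b) Suppose (G2) holds in the Euclidean norm with constant $\sigma_2$, all degrees are at most $g$, and every point of $Z^*$ has at most $s_*$ nonzero entries per block. Then one can take $\kappa=4gs_*\tau/\sigma_2$.*

Part (b) contains neither $|\mathcal F|$ nor a pyramidal width. If (2) has a unique integral solution and no other, then $s_*=1$.

For the lower bound, call a deterministic algorithm a *local greedy method* if it works as follows. Each block knows the graph, the label sets, the constants $\rho,\tau,\sigma$, and the score of its starting state. In each iteration it makes one arbitrary greedy call and exchanges arbitrary data with its neighbors. The output multipliers on an edge are produced by its factor. Local computation is unrestricted. AGDMM is such a method, up to a constant factor in the iteration count.

**Theorem 2** (Lower Bound). *For every $N\ge2$ and even $K\ge2$, there is a family of chain models with $N$ variables, $K$ labels per variable, $\Gamma=1$ and $\kappa=256N^2K$ with the following property. On some member of the family, any given local greedy method needs $\Omega(N+K/\log K)$ iterations to reach $\Delta_d\le2^{-10}$.*

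Taking $K=2$ gives $\Omega(\sqrt\kappa)$ with $k=4$. Taking $N=2$ gives $\Omega(\kappa/\log\kappa)$ with $k=\Theta(\kappa)$. Hence a bound $k^a\kappa^b$, up to logarithms, requires $b\ge1/2$ and $a+b\ge1$. The second case also shows that the rate for choice (ii) is optimal, up to logarithms, among bounds with no polynomial dependence on $k$.

Appendix A reduces Theorem 1 and Corollary 1 to six lemmas, which are proved in Appendix B. Appendix C proves Theorem 2.

## 5 Conclusions and Future Work

One greedy call per factor and iteration is enough for globally accelerated linear convergence on the MAP relaxation. The results are theoretical: we assume exact arithmetic, have not optimized constants, and report no experiments. AGDMM needs an upper estimate of $\tau$ and a lower estimate of $\sigma$, whereas the step size of GDMM needs a lower estimate of $m_{\mathcal M}$. When $\kappa\gg k\gg1$, our lower bound is only of order $\sqrt\kappa+k/\log k$, and we do not know whether the product $\sqrt{k\kappa}$ is necessary there.

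## A Proof Roadmap

The main step is a bound on the duality gap after one stage (Lemma 5). It combines a bound for each block (Lemma 3) with a bound for the primal steps (Lemma 4). The growth conditions then turn it into a contraction. Lemmas 3–5 assume the lower bounds on $\Lambda$ in Theorem 1.

**Lemma 1** (Growth Constants). *Constants satisfying (G1) and (G2) exist, and any such constants obey $\tau\ge\rho/2$ and $\kappa\ge1/8$. If $d^*-d_0(\mu)\ge\omega\,{\rm dist}(\mu,U^*)$ for all $\mu$, then (G1) holds with $\tau=\max\{2\rho,\Gamma/\omega^2\}$.*

**Lemma 2** (Progress of Add). *Suppose ${\rm Add}(h)$ moves the minimizer from $\xi$ to $\xi'$ and ends with Hessian $H$. Then the change in $\min F_b$ is at least each of*

$$h(\xi')+\tfrac\lambda2\|\xi'-\xi\|^2\qquad\text{and}\qquad h(\xi)-\tfrac12\nabla h^TH^{-1}\nabla h .$$

**Lemma 3** (Block Progress). *For every block $b$, every $\mu$ and every $r\ge0$,*

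$$\begin{aligned}&\sum_t\Big[\Psi_b(\xi_b^t,u^t)+r\,e_b^t+\tfrac\lambda2\|\xi_b^t-\hat\xi_b^{t-1}\|^2\Big]\\&\quad\le T\big(\theta_b^Tz_b^+-\langle\mu_b,M_bz_b^+\rangle\big)+\sum_t\langle q_b^t,\mu_b\rangle+\lambda\|\mu_b-\mu_b^\circ\|^2+\frac{192\Lambda g_br^2}\lambda .\end{aligned}$$

**Lemma 4** (Primal Progress). *For every $u=(q,w)$ with $q\in\mathcal Q$ and $w\ge0$,*

$$\sum_t\big[\Psi(\xi^t,u)-\Psi(\xi^t,u^t)\big]\le R(u)+\tfrac\lambda2\sum_t\|\xi^t-\hat\xi^{t-1}\|^2 .$$

**Lemma 5** (Gap after One Stage). *For all $z\in\mathcal M$ and all $\mu$,*

$$\mathcal L_0(z^+,\mu)-\mathcal L_0(z,\mu^+)\le\frac{2\lambda}T\|\mu-\mu^\circ\|^2+\frac{51\Lambda}{\lambda T}\|z-z^\circ\|_\diamond^2 .$$

**Lemma 6** (Slope and Growth). *Let $\phi\ge0$ be differentiable on a closed convex subset of a finite-dimensional normed space. Suppose that wherever $\phi>0$, some feasible unit direction has derivative at most $-\beta\sqrt\phi$. Then $\phi(x)\ge\frac{\beta^2}4{\rm dist}(x,\{\phi=0\})^2$.*

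**Proof of Theorem 1.** Since $162^2\ge8\cdot51\cdot64$, Lemma 5 gives, for all $z\in\mathcal M$ and all $\mu$,

$$\mathcal L_0(z^{n+1},\mu)-\mathcal L_0(z,\mu^{n+1})\le\frac{\|\mu-\mu^n\|^2}{32\tau}+\frac\sigma8\|z-z^n\|_\diamond^2 . \tag{5}$$

Write $V=\Gamma2^{-n}$. We prove by induction that

$$\Delta_d(\mu^n)\le V,\qquad\sigma\,{\rm dist}_\diamond(z^n,Z^*)^2\le V. \tag{6}$$

For $n=0$ we have $Mz^0=0$ and $-\sum_b\max\theta_b\le d(0)\le d^*\le-\theta^Tz^0$. So $\Delta_d(0)\le\Gamma$, and $\Delta_p(z^0,\mu^*)\le\Gamma$ for $\mu^*\in U^*$. Now (G2) gives (6).

Assume (6) for $n$. Let $\mu^*\in U^*$ and $z^*\in Z^*$ be nearest to $\mu^n$ and $z^n$. By (G1) and (6),

$$\frac{\|\mu^*-\mu^n\|^2}{32\tau}\le\frac V8,\qquad\frac\sigma8\|z^*-z^n\|_\diamond^2\le\frac V8 .$$

Note that $\mathcal L_0(z^*,\cdot)\equiv d^*$ and $\mathcal L_0(\cdot,\mu^*)\ge d^*$. Put $v=Mz^{n+1}$.

*Primal part.* Use (5) with $z=z^*$ and $\mu=\mu^*+8\tau v$. The first term on the right is at most $V/4+4\tau\|v\|^2$, so

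$$\mathcal L_0(z^{n+1},\mu^*)-d^*+4\tau\|v\|^2\le3V/8 .$$

As $4\tau\ge\rho/2$, we get $\Delta_p(z^{n+1},\mu^*)\le V/2$. By (G2), the second half of (6) holds for $n+1$.

*Dual part.* Let $\mu'$ lie on the segment from $\mu^*$ to $\mu^{n+1}$. For all $z\in\mathcal M$,

$$d^*-\mathcal L_0(z,\mu')\le\tfrac38V+\tfrac\sigma4\|z-z^*\|_\diamond^2 .$$

Indeed, at $\mu'=\mu^{n+1}$ this follows from (5) with $\mu=\mu^*$. At $\mu'=\mu^*$ the left side is nonpositive, and it is affine in $\mu'$.

Suppose $\mu'\in U$, and take $z\in Z(\mu')$ nearest to $z^*$. The left side is then at least $\Delta_d(\mu')$. By (G2), $\sigma\|z-z^*\|_\diamond^2\le\Delta_p(z^*,\mu')=\Delta_d(\mu')$. Hence $\Delta_d(\mu')\le V/2$.

So along the segment, the continuous function $\Delta_d$ starts at 0 and takes no value in $(V/2,\Gamma]$. Therefore $\Delta_d(\mu^{n+1})\le V/2$, which completes the induction.

*The gap.* Use (5) with $z=z^*$ and $\mu=\mu^n+16\tau v$. This gives $\mathcal L_0(z^{n+1},\mu^n)-d^*+8\tau\|v\|^2\le V/8$. Consequently

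$$\Delta_p(z^{n+1},\mu^n)+\Delta_d(\mu^n)=\mathcal L(z^{n+1},\mu^n)-d^*+2\Delta_d(\mu^n)\le3V .$$

*The stage length.* For (i), the requirement is $(T/k)^2\ge162^2(\kappa/k)\log(3+T/k)$. It is met by some $T=O(\sqrt{k\kappa\log(2+\kappa/k)})$. For (ii), $\Lambda=T$ satisfies all conditions once $T\ge\max\{162^2\kappa,\,8\log(3k)\}$. □

**Proof of Corollary 1.** (a) Apply Lemma 6 to $\Delta_d$ on $U$, using the direction of $\nabla d$ and $\beta=\tau^{-1/2}$. This gives (G1).

For (G2), consider the direction that moves mass $\delta_b/g_b$ in each block between the two states defining $\delta_b$. With $D=\sum_b\delta_b^2/g_b$, its derivative is $-D$ and its $\diamond$-norm is $2\sqrt D$. Since $\sum_bg_b=4|\mathcal F|$, Cauchy–Schwarz and (4) give

$$\frac D4\ge\frac{g_{FW}^2}{16|\mathcal F|}\ge\frac{m_{\mathcal M}\Delta_p}{8|\mathcal F|}.$$

Lemma 6 yields $\sigma=m_{\mathcal M}/(32|\mathcal F|)$.

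For $f=(i,j)$, testing $M_f$ on the all-ones vector shows $\|M\|^2\ge|\mathcal X_i|+|\mathcal X_j|$. So $\|M\|^2\ge k$, and

$$I_{\rm GDMM}\ge\frac\tau\eta\ge\frac{4\tau|\mathcal F|\,\|M\|^2}{m_{\mathcal M}}\ge\frac{k\kappa}8 .$$

(b) In both cases of (G2), one endpoint of the distance is some $z^*\in Z^*$. For any $z\in\mathcal M$,

$$\|z_b-z_b^*\|_1=2\sum_y(z^*_b(y)-z_b(y))_+\le2\sqrt{s_*}\,\|z_b-z^*_b\| .$$

Thus $\sigma=\sigma_2/(4gs_*)$ is valid. □

## B Proof of Lemmas

**Proof of Lemma 1.** We use Hoffman's bound [22]: the distance to a nonempty polyhedron is at most a constant times the constraint violation, and the constant depends only on the constraint matrix.

Since $d_0$ is concave and piecewise linear, this bound provides some $\omega>0$. Let $\mu\in U$, put $D={\rm dist}(\mu,U^*)$, and let $\mu'$ attain the maximum in (3). If $\|\mu-\mu'\|\ge D/2$, then $D^2\le8\rho\Delta_d(\mu)$. Otherwise $\Delta_d(\mu)\ge\omega D/2$, so $D^2\le4\Gamma\Delta_d(\mu)/\omega^2$. This proves (G1) with the stated $\tau$.

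The uniform distributions satisfy $Mz=0$ and lie in the relative interior of $\mathcal M$. So $M\mathcal M$ contains a ball around 0 in its span. Only the projection $\mu_\parallel$ of $\mu$ onto this span affects $\mathcal L$, and $d(\mu)\to-\infty$ as $\|\mu_\parallel\|\to\infty$. Hence $\mu_\parallel$ is bounded on $U$, and $\Delta_p$ is bounded on $\mathcal M\times U$.

For $\mu\in U$ and $\bar z\in Z(\mu)$,

$$\Delta_p(z,\mu)=-\theta^T(z-\bar z)+\langle\mu_\parallel+\rho M\bar z,M(z-\bar z)\rangle+\tfrac\rho2\|M(z-\bar z)\|^2 .$$

Together with (3), this shows that $\|M(z-\bar z)\|$ and $|\theta^T(z-\bar z)|$ are $O(\sqrt{\Delta_p})$, uniformly on $\mathcal M\times U$. Apply Hoffman's bound to $\{z'\in\mathcal M:Mz'=M\bar z,\ \theta^Tz'=\theta^T\bar z\}\subseteq Z(\mu)$ to obtain (G2).

Since $\Gamma>0$, some variable has two labels. So $d$ is not constant, and $U$ contains some $\mu\notin U^*$. By (3), $\Delta_d(\mu)\le{\rm dist}(\mu,U^*)^2/(2\rho)$, so $\tau\ge\rho/2$.

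Finally, $\|Mv\|^2\le2\|v\|_\diamond^2$ for all $v$, so (G2) gives $\|\nabla d(\mu)\|^2\le2\Delta_d/\sigma$. Concavity and (G1) then give $\Delta_d\le{\rm dist}(\mu,U^*)\|\nabla d(\mu)\|\le\sqrt{8\kappa}\,\Delta_d$. □

**Proof of Lemma 2.** Let $\xi(\vartheta)$ and $H_\vartheta$ be the minimizer and Hessian along the path, and put $P(\vartheta)=\nabla h^TH_\vartheta^{-1}\nabla h$. Deletions only decrease $H_\vartheta$, so $P$ is nondecreasing.

Between deletions, $\dot\xi=-H_\vartheta^{-1}\nabla h$. The minimum value has derivative $h(\xi(\vartheta))$, and $h(\xi(\vartheta))$ has derivative $-P$. The total change is therefore

$$\int_0^1h(\xi(\vartheta))\,d\vartheta=h(\xi)-\int_0^1(1-\vartheta)P\,d\vartheta=h(\xi')+\int_0^1\vartheta P\,d\vartheta .$$

The second bound follows from $P\le\nabla h^TH^{-1}\nabla h$. For the first, monotonicity gives $\int\vartheta P\ge\frac12\int P$. Also $P=\dot\xi^TH_\vartheta\dot\xi\ge\lambda\|\dot\xi\|^2$, and $\int\|\dot\xi\|^2\ge\|\xi'-\xi\|^2$. □

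**Proof of Lemma 3.** We drop the index $b$. Write $a_y=\nabla\ell_y=-(m_y,\sqrt g)$, so that $c\|a_y\|^2=\lambda/4$.

The vectors $a_y$ of inserted states span a space of dimension at most $k$. For a variable there are at most $k$ of them. For a factor, the $m_y$ are supported on at most $k$ common rows, and the last coordinate of $a_y$ is the linear function $-\mathbf 1^Tm_y/\sqrt g$.

*Step 1: gain from an insertion.* Suppose iteration $t$ inserts $(y,\gamma_t)$, and let $H$ be the Hessian afterwards. Put $v_t=c\,a_y^TH^{-1}a_y\le1/4$. By the second bound of Lemma 2, $\min F$ changes by at least

$$\gamma_te^t+\frac c2(e^t)^2-\frac{v_t}{2c}(\gamma_t+ce^t)^2\ \ge\ \gamma_te^t-\frac{v_t\gamma_t^2}c .$$

Set $\gamma_t=v_t=0$ in iterations without an insertion. Apply the first bound of Lemma 2 to line 2 of the algorithm. Since $\min F=0$ initially, the final quadratic satisfies

$$\min F\ge\sum_t\Big[\Psi(\xi^t,u^t)+\tfrac\lambda2\|\xi^t-\hat\xi^{t-1}\|^2+\gamma_te^t-\frac{v_t\gamma_t^2}c\Big]. \tag{7}$$

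*Step 2: the log-determinant.* Fix a value $\gamma>0$ that was used, and let $n_\gamma$ be the number of deleted terms with this parameter. Let $H_\gamma=\lambda I+c\sum a_ya_y^T$, where the sum is over the currently live terms with parameter $\gamma$. Then $H_\gamma\preceq\nabla^2F$.

When the term of iteration $t$ becomes live, $\log\det H_\gamma$ increases by $-\log(1-c\,a_y^TH_\gamma^{-1}a_y)\ge v_t$, where $H_\gamma$ includes the new term. A deletion decreases it by at most $\log(1+1/4)\le1/4$.

The matrix $H_\gamma/\lambda-I$ has rank at most $k$ and trace at most $T/4$. So $\log\det(H_\gamma/\lambda)\le k\log(1+T/(4k))\le\Lambda$, and

$$\sum_{t:\gamma_t=\gamma}v_t\le\Lambda+n_\gamma/4. \tag{8}$$

*Step 3: an upper bound on $\min F$.* Freeze the final weights $\alpha$ and define

$$\tilde F(\xi)=\tfrac\lambda2\|\xi-\hat\xi^0\|^2+\sum_t\Psi(\xi,u^t)+\sum_{\rm live}\alpha\,\ell_y(\xi).$$

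The gradients of $\tilde F$ and $F$ agree at $\hat\xi^T$, so this point also minimizes $\tilde F$. At $\hat\xi^T$, each live term is at most $\gamma\ell_y+c\ell_y^2=\alpha\ell_y$. Hence, for every $\xi$,

$$\min F\le\tilde F(\xi)-\sum_\gamma\frac{n_\gamma\gamma^2}{2c}. \tag{9}$$

The last sum outweighs the cost $\sum_\gamma n_\gamma\gamma^2/(4c)$ of deletions coming from (8). Combining (7)–(9),

$$\sum_t\Big[\Psi(\xi^t,u^t)+\tfrac\lambda2\|\xi^t-\hat\xi^{t-1}\|^2\Big]+\sum_t\gamma_te^t-\frac\Lambda c\sum_\gamma\gamma^2\le\tilde F(\xi). \tag{10}$$

*Step 4: the choice of $\gamma$.* Let $S_t=\sum_{t'\le t}e^{t'}$ and $S=S_T$. At an insertion, $\gamma_t\ge cS_t/(16\Lambda)$. Since $\sum_tS_te^t\ge S^2/2$, we get $\sum_t\gamma_te^t\ge cS^2/(32\Lambda)$.

The distinct values of $\gamma$ are powers of two not exceeding $cS/(8\Lambda)$, so $\sum_\gamma\gamma^2\le c^2S^2/(48\Lambda^2)$. Therefore

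$$\sum_t\gamma_te^t-\frac\Lambda c\sum_\gamma\gamma^2\ \ge\ \frac{cS^2}{96\Lambda}\ \ge\ rS-\frac{24\Lambda r^2}c=rS-\frac{192\Lambda gr^2}\lambda. \tag{11}$$

*Step 5: the choice of $\xi$.* Take $\xi=(\mu_b,s)$, and let $\pi(y)=\theta(y)-\langle m_y,\mu_b\rangle$. Then

$$\tilde F(\xi)=\tfrac\lambda2\|\xi-\hat\xi^0\|^2+\sum_t\langle q^t,\mu_b\rangle+\zeta^T\pi+(T-W)\sqrt g\,s .$$

If $W\le T$, choose $\sqrt g\,s=\pi(y^\circ)$. The last two terms then sum to $T\tilde z^T\pi$. If $W>T$, choose $\sqrt g\,s=\max\pi$. They then sum to at most $T\tilde z^T\pi$. In both cases $\tilde z^T\pi\le(z^+)^T\pi$.

Both $\pi(y^\circ)$ and $\max\pi$ are $\sqrt g$-Lipschitz in $\mu_b$, and both equal $\sqrt g\,s^\circ$ at $\mu_b^\circ$. So $|s-s^\circ|\le\|\mu_b-\mu_b^\circ\|$, and the first term of $\tilde F(\xi)$ is at most $\lambda\|\mu_b-\mu_b^\circ\|^2$. Substituting these bounds and (11) into (10) proves the lemma. □

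**Proof of Lemma 4.** The function $\Psi(\xi,\cdot)$ is affine. Its gradient $G(\xi)$ has components $\nu_b$ and $\ell_y(\xi_b)$. The optimality conditions of lines 3 and 1 give

$$\langle G(\xi^t),u-\hat u^t\rangle\le B_R(u,\hat u^{t-1})-B_R(u,\hat u^t)-B_R(\hat u^t,\hat u^{t-1}),$$

$$\langle G(\hat\xi^{t-1}),\hat u^t-u^t\rangle\le B_R(\hat u^t,\hat u^{t-1})-B_R(\hat u^t,u^t).$$

Adding them, $\langle G(\xi^t),u-u^t\rangle$ is at most $B_R(u,\hat u^{t-1})-B_R(u,\hat u^t)$ plus

$$\langle G(\xi^t)-G(\hat\xi^{t-1}),\hat u^t-u^t\rangle-B_R(\hat u^t,u^t). \tag{12}$$

By strong convexity,

$$B_R(\hat u^t,u^t)\ge\frac1\lambda\|\hat q^t-q^t\|^2+\sum_b\frac{2g_b}\lambda\|\hat w_b^t-w_b^t\|_1^2 .$$

Each $\ell_y$ is $\sqrt{2g_b}$-Lipschitz. By Young's inequality, the $q$-part and the $w$-part of (12) are each at most $\frac\lambda4\|\xi^t-\hat\xi^{t-1}\|^2$. Sum over $t$ and use $B_R(u,\hat u^0)=R(u)$. □

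**Proof of Lemma 5.** Given $z$, let $q$ be the projection of $(M_bz_b)_b$ onto $\mathcal Q$, and let $w_b$ be $z_b$ restricted to $\mathcal A_b$. Let $r_b$ be the mass of $z_b$ outside $\mathcal A_b$, so that $r_b\le\frac12\|z_b-z_b^\circ\|_1$.

We have $\|q-q^\circ\|\le\|z-z^\circ\|_\diamond$. For either choice of $\psi_b$, we also have $\psi_b(w_b)\le\frac\Lambda2\|z_b-z_b^\circ\|_1^2$. Hence $u=(q,w)$ satisfies

$$R(u)+\sum_b\frac{192\Lambda g_br_b^2}\lambda\le\frac{1+2\Lambda+48\Lambda}\lambda\|z-z^\circ\|_\diamond^2\le\frac{51\Lambda}\lambda\|z-z^\circ\|_\diamond^2. \tag{13}$$

The greedy call ensures $\ell_y(\xi_b^t)\le e_b^t$ for every state $y$. Therefore

$$\Psi_b(\xi_b^t,u)+r_be_b^t\ge\theta_b^Tz_b-\langle M_bz_b-q_b,\nu_b^t\rangle .$$

For each row $j$, both entries of $(M_bz_b-q_b)_b$ equal $(Mz)_j/2$. Summing over $b$ and $t$ gives

$$-T\mathcal L_0(z,\mu^+)\le\sum_t\Big[\Psi(\xi^t,u)+\sum_br_be_b^t\Big].$$

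Bound the right side by Lemma 4, and then by Lemma 3 with $r=r_b$ in each block. Because $q^t\in\mathcal Q$, we have $\sum_b\langle q_b^t,\mu_b\rangle=0$. Also $\sum_b\|\mu_b-\mu_b^\circ\|^2=2\|\mu-\mu^\circ\|^2$. With (13), the right side is at most

$$-T\mathcal L_0(z^+,\mu)+2\lambda\|\mu-\mu^\circ\|^2+\frac{51\Lambda}\lambda\|z-z^\circ\|_\diamond^2 .\qquad\square$$

**Proof of Lemma 6.** Fix $0<\beta'<\beta/2$, and let $x'$ minimize $\sqrt{\phi(\cdot)}+\beta'\|\cdot-x\|$. If $\phi(x')>0$, the assumed direction decreases this function at rate at least $\beta/2-\beta'$, a contradiction. So $\phi(x')=0$ and $\beta'\|x'-x\|\le\sqrt{\phi(x)}$. Let $\beta'\to\beta/2$. □

**Proof of Proposition 1.** By induction, $\nu_b$ and $q_b$ vanish on rows of untouched labels. The Hessian of $F_b$ equals $\lambda I$ outside a subspace of dimension at most $k$. On that subspace its inverse can be applied, or updated by rank one, in $O(k^2)$ operations. For a variable, handling its $g_b$ copies adds $O(kg_b)$.

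A stage has at most $2T$ calls to Add and at most $T$ deletions, hence at most $3T$ linear path segments. Finding the end of a segment needs one ratio test per distinct live state, because the oldest live term of a state has the smallest $\gamma$ and thus the smallest weight. A test costs $O(g_b)$. There are at most $k$ distinct states for a variable and $\min\{T,k^{g_b}\}$ for a factor.

For the Carathéodory reduction, maintain a QR factorization of the independent support columns, and add the at most $T+1$ new states one at a time. If a dependence appears, its coefficients sum to zero. Move along it in the direction that does not decrease the score until a coordinate vanishes, and remove that column. Each addition or removal costs $O(k^2)$, and removals are charged to additions. □

## C Proof of the Lower Bound

**The models.** Let $\mathcal C$ be a set of $\max\{2,2^{\Omega(K)}\}$ vectors in $\{0,1\}^K$, each with $K/2$ ones, at pairwise Hamming distance at least $K/4$. Such a set exists by greedy packing.

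For $\chi\in\mathcal C$, give the first variable the scores $\chi$, the last the scores $-\chi$, and the others zero. Each factor scores 0 on equal labels and $-C$ otherwise. Let $\rho=NK$, and start from a constant labeling, so that $\Gamma=1$.

**The constants when $C=\infty$.** First remove the off-diagonal states. The $2N-1$ blocks form a path of distributions on $K$ labels. After changing signs of rows, $(Mz)_j=z_j-z_{j+1}$ on edge $j$, and

$$\mathcal L_0(z,\mu)=\sum_j\langle\mu_j-\chi,\ z_j-z_{j+1}\rangle,\qquad d^*=0 .$$

Using one label to the left of edge $j$ and another to its right shows that $-d_0(\mu)\ge\max(\mu_j-\chi)-\min(\mu_j-\chi)$. So $U^*$ consists of those $\mu$ for which every $\mu_j-\chi$ is constant. Lemma 1 applies with $\omega^2=1/(2NK)$ and gives $\tau=2NK$.

For $z\in\mathcal M$, let $\underline z$ be the entrywise minimum of its blocks, and put $\delta=1-\|\underline z\|_1$. Then $\delta\le\|Mz\|_1\le\sqrt{2NK}\,\|Mz\|$. Since $\sum_bg_b\le4N$, any vector whose blocks have $\ell_1$-norm at most $2\delta$ has squared $\diamond$-norm at most

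$$16N\delta^2\le64N\cdot\tfrac\rho2\|Mz\|^2 .$$

We apply this to the two cases of (G2).

- Let $\mu\in U^*$. Then $\Delta_p(z,\mu)=\frac\rho2\|Mz\|^2$, and $z$ is blockwise within $2\delta$ of $(z_1,\dots,z_1)\in Z^*$.
- Let $z^*=(\pi,\dots,\pi)\in Z^*$, and take $z\in Z(\mu)$. The point with blocks $z_j-\underline z+(1-\delta)\pi$ has the same image under $M$, so it also lies in $Z(\mu)$. It is blockwise within $2\delta$ of $z^*$. By (3), $\frac\rho2\|Mz\|^2\le\Delta_p(z^*,\mu)$.

Thus (G2) holds with $\sigma=1/(64N)$.

**Finite $C$.** Restoring the off-diagonal states can only lower $d$. Let $z$ have total off-diagonal mass $\beta$, and let $z'$ be obtained by moving that mass to the diagonal.

The set $U$ of the restricted model is bounded up to constant shifts of the $\mu_j$, which do not affect $\mathcal L$. So for large $C$ we have $\mathcal L(z,\mu)\ge\mathcal L(z',\mu)+\beta$ for all $\mu\in U$. It follows that $d$ is unchanged on $U$, and so are $U$, $U^*$ and the sets $Z(\mu)$ for $\mu\in U$.

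Only the case $\mu\in U^*$ of (G2) needs rechecking. Since $\|z-z'\|_\diamond^2\le8\beta$,

$${\rm dist}_\diamond(z,Z^*)^2\le16\beta+128N\Delta_p(z',\mu)\le128N\Delta_p(z,\mu).$$

Hence $\sigma=1/(128N)$ is valid, and $\kappa=256N^2K$.

**Hardness.** Suppose a method outputs $\mu$ with $\Delta_d(\mu)\le2^{-10}$ after $t$ iterations, for every $\chi\in\mathcal C$. By (G1), ${\rm dist}(\mu,U^*)^2\le NK/128$.

Suppose the outputs for $\chi\ne\chi'$ agree on $J$ edges. The vector $\chi-\chi'$ is orthogonal to constants and has squared norm at least $K/4$. The triangle inequality gives $\sqrt{JK/4}\le2\sqrt{NK/128}$, that is, $J\le N/8$.

Only the two end blocks depend on $\chi$, and information travels one edge per iteration. So the outputs on at least $2N-4-2t$ edges do not depend on $\chi$. This forces $t\ge\frac{15}{16}N-2$.

Moreover, $2N-2>N/8$, so distinct vectors $\chi$ must give distinct outputs. The run is determined by the starting score of the first variable and the answers at the two end blocks. These take at most $2(2K)^{2t}$ values. Hence $2(2K)^{2t}\ge|\mathcal C|$, and $t=\Omega(K/\log K)$. □
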